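# The Optimal Trade-off Between Communication Cost and Variance for Publishing Adjacency Lists under Edge Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Group randomized response shortens a privately published adjacency list at the price of a larger variance in the edge estimates. We ask how much variance compression has to cost, and determine the optimal trade-off. Under $\varepsilon$-edge local differential privacy, the least possible variance of an unbiased edge estimate is $V_*=e^\varepsilon/(e^\varepsilon-1)^2$. For variance $V_*+\Delta$ on $n$ nodes, the optimal message length at average degree $d$ is $\Theta(d+G)$. The overhead $G$ is paid by every user, even an isolated one. It equals $1/\Delta$ until $\Delta$ falls to $n^{-1/2}$, then grows only as $\sqrt{n\ln(e/(\Delta\sqrt n))}$, and finally saturates at $n$. We also find the exact cost per edge, which is about two thirds of a bit for $\varepsilon=1$ and small $\Delta$. For triangle counting, the download becomes near-linear in the size of the graph, while the variance due to graph publication stays arbitrarily close to that of uncompressed randomized response.

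## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits what a publication reveals about one record. In its *local* form, users randomize their data before anyone collects it. The version for social networks is *edge local differential privacy* (Qin et al., 2017), which protects each bit of a user's adjacency vector $a\in\{0,1\}^n$.

The basic tool in this model is *randomized response* (Warner, 1965). It gives an unbiased estimate of every bit, but its output has $\Theta(n)$ bits however few friends the user has. In the two-step mechanism for triangle counting (Imola et al., 2021, 2022), users download one another's outputs, so this length becomes the bottleneck.

Hillebrand, Suppakitpaisarn and Shibuya (2023) addressed the problem with *group randomized response* (GroupRR). It divides the communication by about $s^2$ and multiplies the variance by $s$. We ask for the best possible exchange rate. **How long must a private message be if it yields unbiased edge estimates of variance $V$, and what happens as $V$ approaches the variance of randomized response?**

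### 1.1 Our Contributions

Write $V=V_*+\Delta$ with $\Delta\ge0$. Let $q_V\in(0,1/2)$ solve $q_V(1-q_V)/(1-2q_V)^2=V$, and define

$$\varepsilon_V=\ln\frac{1-q_V}{q_V},\qquad R(V)=(1-2q_V)\,\varepsilon_V .$$

With $L=\ln\frac{e}{\Delta\sqrt n}$, define

$$G=\begin{cases}1/\Delta & L\le 1\ \ (\text{that is, }\Delta\ge n^{-1/2}),\\ \sqrt{nL} & 1\le L\le n,\\ n & L\ge n\ \ (\text{including }\Delta=0).\end{cases}$$

Let $\mathrm{OPT}(d)$ be the infimum, over $\varepsilon$-edge locally private mechanisms with variance $V$, of the expected message length in nats when the bits of $a$ are independent with mean $d/n$.

**Theorem 1.** *For $0\le d\le n/2$,*

$$\max\Big\{R(V)\,d-\frac{d^2}{nV},\ \Omega(d+G)\Big\}\ \le\ \mathrm{OPT}(d)\ \le\ R(V)\,d+O\big(G+\ln(d+2)\big).$$

*Thus $\mathrm{OPT}(d)=\Theta(d+G)$. If $G=o(d)$ and $d=o(n)$, then $\mathrm{OPT}(d)=(1+o(1))R(V)\,d$.*

Our upper bounds and the $\Omega(G)$ lower bound hold for each individual vector. Three consequences follow.

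- Any constant excess variance allows a cost of $O(d+1)$, independent of $n$.
- Excess variance $n^{-100}$ still allows a cost of $O(d+\sqrt{n\ln n})$. Zero excess forces $\Omega(n)$, even for an isolated user.
- Since $R(V)\sim1/(2V)$ for large $V$, multiplying a large variance by $s$ divides the optimal cost per edge by about $s$.

Our mechanism clips the peak of the randomized response distribution and then reports only vectors from a sparse public set. The lower bound follows the message distribution as random edges are added. It shows that a nearly optimal mechanism cannot abandon its short messages quickly enough.

### 1.2 Related Works

The closest upper bound is by Hillebrand et al. (2025), who apply the Poisson private representation of Liu et al. (2024) to sparse vectors. They reproduce randomized response with $O(\varepsilon d)$ bits, but their privacy guarantee loses a factor greater than two. At a fixed total budget, the resulting variance exceeds $4V_*$. Aumüller et al. (2021) combine hashing with randomized response and obtain optimal error up to constant factors. Patel et al. (2025) represent sets with a public size bound $D$ using $O(D)$ bits for fixed $\varepsilon$. We return to their result in Section 6.3. These works do not determine the cost as a function of $\Delta$.

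Guo and Li (2026) show that the memory per key in non-private membership testing is a relative entropy. Our per-edge lower bound combines that principle with an integral argument of Nishiyama and Sason (2020). Our contributions are the matching upper and lower bounds on the overhead $G$, and the attainment of the per-edge rate under pure privacy.

Our encoder is an exponential mechanism (McSherry and Talwar, 2007) over a random codebook, as in minimal random coding (Havasi et al., 2019; Shah et al., 2022). Preserving privacy through a nearly constant normalizer appears in Feldman and Talwar (2021). The random shift is a form of dithering (Zamir and Feder, 1992). The recent preprint *What the Collector Learns from Compressed Randomized Response* (arXiv:2612.26805) is on a neighboring topic, and we have not compared its statements with ours.

## 2 Preliminaries

We assume $n\ge2$, identify a vector with its support, and write $|a|$ for its weight and $x_+=\max(x,0)$. The binary entropy in nats is $H$.

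The budget $\varepsilon$ and an upper bound on $V$ are treated as constants. Hidden constants depend only on these, and are uniform over compact ranges of $\varepsilon>0$. The definition of $G$ gives

$$\Omega(1)\le\min\{1/\Delta,\sqrt n\}\le G\le\min\{1/\Delta,n\}.$$

### 2.1 Edge Local Differential Privacy

**Definition 1.** A *mechanism* has a public random seed $\sigma$, independent of $a$. For each seed it has a prefix-free set of binary messages, and the user sends $z$ with probability $Q_a(\sigma,z)$. Estimates $\tilde a_1,\dots,\tilde a_n$ are computed from $(\sigma,z)$.

- It is *$\varepsilon$-edge locally private* if $Q_a(\sigma,z)\le e^\varepsilon Q_{a'}(\sigma,z)$ for all $\sigma,z$ and all $a,a'$ differing in one bit.
- It *has variance $V$* if $\mathbb E[\tilde a_u]=a_u$ and $\operatorname{Var}(\tilde a_u)\le V$ for all $a,u$, over the seed and the user's coins.
- Its *cost*, $\mathrm{cost}(a)$, is the expected number of bits in $z$, multiplied by $\ln2$.

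As in Liu et al. (2024), the seed is not charged. The degree is private, and no bound on it is assumed.

### 2.2 Randomized Response

Put $q=1/(1+e^\varepsilon)$ and $\tau=1-2q$. Randomized response flips each bit independently with probability $q$. From its output $y$, the estimate $(y_u-q)/\tau$ is unbiased and has variance $q(1-q)/\tau^2=V_*$. Lemma 4 recovers the known fact that no smaller variance is possible.

## 3 Previous Mechanism

GroupRR hashes the nodes into public groups of size $s$. The user secretly samples one bit from each group and applies randomized response with an amplified budget. A noisy degree is used to remove the bias. For degrees below $n/s$, the variance is $O(s)$ and the cost is

$$O\big((|a|/s+n/s^2)\log(n/s)\big).$$

Sampling discards most of the user's edges, which is why the variance grows. Our mechanism uses all the edges and instead restricts the set of possible reports.

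## 4 Our Mechanism: Clipped Randomized Response

If $L\ge n$, we use plain randomized response, which costs $O(n)=O(G)$. For the construction, assume $L<n$. Set

$$\gamma=q_V-q=\Theta(\Delta),\quad \delta=\frac{\gamma}{12n},\quad \varepsilon_1=\varepsilon-3\delta,\quad q_1=\frac1{1+e^{\varepsilon_1}},\quad q'=e^{-3\delta}q_V .$$

Since $\gamma<\tau/2\le\varepsilon/4$, we have $\varepsilon_1>0$. Also,

$$q\le q_1\le q+\gamma/16,\qquad q_V-\gamma/(8n)\le q'\le q_V. \tag{1}$$

### 4.1 Clipping Step

For an integer threshold $t$, let

$$\varphi(j)=e^{-\varepsilon_1(j-t)_+},\qquad \Phi=\sum_{\xi\in\{0,1\}^n}\varphi(|\xi|),\qquad P(\xi)=\varphi(|\xi|)/\Phi .$$

For $t=0$, $P$ is the noise distribution of randomized response. Raising $t$ lowers its peak but increases the flip probability. The next lemma shows how far $t$ can be raised. Write $W=|\xi|$ for $\xi\sim P$.

**Lemma 1.** *There is an integer $t\in[0,nq']$ such that*

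$$\mathbb E W\le nq',\qquad nq_V-t=O(G),\qquad \mathbb E|W-t|=O(G).$$

*Proof.* Let $\pi_j=\Pr[W=j]$. For $1\le j\le t\le nq_V$, we have $\pi_{j-1}/\pi_j=j/(n-j+1)\le e^{-\varepsilon_V}$. Hence

$$\Pr[W<t]=O(\pi_t),\qquad \mathbb E(t-W)_+=O(1). \tag{2}$$

*Case 1: $n\gamma^2\ge8$.* Here $1/\gamma=O(\min\{1/\Delta,\sqrt n\})=O(G)$. Take $t=\lfloor nq'-2/\gamma\rfloor$. By (1), $t\ge n(q+\gamma/2)$. Thus, for $j\ge t$,

$$\frac{\pi_{j+1}}{\pi_j}=\frac{q_1}{1-q_1}\cdot\frac{n-j}{j+1}\le\frac{q_1}{q+\gamma/2}\le1-\frac\gamma2 .$$

Comparison with a geometric variable gives $\mathbb E(W-t)_+\le2/\gamma$. Together with (2), this proves all three claims.

*Case 2: $n\gamma^2<8$.* Here $G^2=\Omega(n\max\{1,L\})$ and $n\gamma=O(G)$. Let $M=KG$ for a large constant $K$, so that $M\ge2\sqrt n$. Take $t=\max\{0,\lfloor nq_1-M\rfloor\}$. Then $nq_V-t=O(G)$. If $t=0$, then $\mathbb EW=nq_1\le\min\{nq',M+1\}$, and we are done.

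Otherwise, let $X\sim\mathrm{Bin}(n,q_1)$. We have $\varphi(j)\le e^{-\varepsilon_1(j-t)}$, with equality for $j\ge t$. Therefore

$$\pi_j\le\frac{\Pr[X=j]}{\Pr[X\ge t]}\le2\Pr[X=j],$$

which gives $\mathbb E|W-t|\le2(\sqrt n+M+1)=O(G)$.

The binomial probabilities increase on $[t,t+\sqrt n]$, and this interval lies below $nq_1-M/2$. Hoeffding's inequality therefore gives $\pi_t\le2n^{-1/2}e^{-M^2/(2n)}$. Since $e^{-L}=\Delta\sqrt n/e$, equation (2) shows that $\Pr[W<t]\le\gamma/2$ when $K$ is large. Finally,

$$\mathbb EW=\sum_j(n-j)\,\pi_j\frac{\varphi(j+1)}{\varphi(j)}\le e^{-\varepsilon_1}(n-\mathbb EW)+n\Pr[W<t].$$

Rearranging gives $\mathbb EW\le nq_1+n\gamma/2\le nq'$. ∎

We fix this $t$ from now on.

### 4.2 Reporting Step

After clipping, a very sparse set of reports has nearly the same total weight around every point. Put $B=6(n+1)/\delta^2$.

**Lemma 2.** *There is a nonempty set $\mathcal C\subseteq\{0,1\}^n$ with the following properties.*

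1. *The sums $Z(x)=\sum_{c\in\mathcal C}\varphi(|x\oplus c|)$ satisfy $Z(x)\le e^{3\delta}Z(x')$ for all $x,x'$.*
2. *For all $x,j$, the number $N_j(x)$ of vectors of weight $j$ in $x\oplus\mathcal C$ is at most $3B\max\{1,\binom nj/\Phi\}$.*

*Proof.* If $\Phi\le B$, take the whole cube. Otherwise, include each vector independently with probability $B/\Phi$.

Then $Z(x)$ is a sum of independent $[0,1]$-valued variables and has mean $B$. By Chernoff's bound, it lies outside $[(1-\delta)B,(1+\delta)B]$ with probability at most $2e^{-2(n+1)}$.

The variable $N_j(x)$ is binomial with mean $\mu=B\binom nj/\Phi$, so $\mathbb E e^{N_j(x)}\le e^{2\mu}$. It thus exceeds $2\mu+2(n+1)$ with probability at most $e^{-2(n+1)}$.

The total failure probability is at most $2^n(n+3)e^{-2(n+1)}<1$. Both properties follow, since $(1+\delta)/(1-\delta)\le e^{3\delta}$ and $2(n+1)\le B$. ∎

The set $\mathcal C$ is fixed once and is known to everyone.

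> **Algorithm 1: Clipped randomized response**
>
> 1. **[Public]** The seed is a uniform vector $U\in\{0,1\}^n$.
> 2. **[User]** Draw $y\in U\oplus\mathcal C$ with probability $\varphi(|y\oplus a|)/Z(a\oplus U)$.
> 3. **[User]** Send $j=|y|$ in $\lceil\log_2(n+1)\rceil$ bits. Then send the lexicographic rank of $y$ among the weight-$j$ vectors of $U\oplus\mathcal C$, in $\lceil\log_2N_j(U)\rceil$ bits.
> 4. **[Receiver]** Recover $y$ and set $\tilde a_u=(y_u-\bar q_u)/(1-2\bar q_u)$, where the public constants $\bar q_u$ are defined in Lemma 3.

## 5 Theoretical Analysis of Our Mechanism

### 5.1 Privacy

**Theorem 2.** *Algorithm 1 is $\varepsilon$-edge locally private.*

*Proof.* Fix $U$ and change one bit of $a$. In Step 2, the numerator changes by a factor of at most $e^{\varepsilon_1}$, and the denominator by a factor of at most $e^{3\delta}$. ∎

### 5.2 Expected Value and Variance

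The random shift makes the noise independent of the input.

**Lemma 3.** *The distribution $\bar P$ of $\xi=y\oplus a$ does not depend on $a$, and $\bar P\le e^{3\delta}P$. In particular, $\bar q_u:=\bar P[\xi_u=1]\le q_V$.*

*Proof.* Since $a\oplus U$ is uniform,

$$\bar P(\xi)=\varphi(|\xi|)\,2^{-n}\sum_{c\in\mathcal C}\frac1{Z(\xi\oplus c)} .$$

By Lemma 2, any two values of $\bar P/P$ are within a factor $e^{3\delta}$ of each other. Some value is at most one, so $\bar P\le e^{3\delta}P$. By the symmetry of $P$ and Lemma 1, $\bar q_u\le e^{3\delta}\,\mathbb EW/n\le q_V$. ∎

**Theorem 3.** *Algorithm 1 has variance $V$.*

*Proof.* The bit $y_u$ is $a_u$ flipped with probability $\bar q_u$. So $\tilde a_u$ is unbiased, and its variance is $\bar q_u(1-\bar q_u)/(1-2\bar q_u)^2\le V$. ∎

### 5.3 Covariance of Variables

Subgraph counts add many estimates together, so we also need to control their correlations.

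**Theorem 4.** *Under $P$, distinct coordinates have nonpositive covariance. For all real $c_1,\dots,c_n$, Algorithm 1 satisfies*

$$\operatorname{Var}\Big(\sum_uc_u\tilde a_u\Big)\le(1+O(1/n))\,V\sum_uc_u^2 .$$

*Proof.* Under $P$, the probability of $(\xi_u,\xi_v)$ is proportional to $A_{\xi_u+\xi_v}$, where $A_i=\sum_j\binom{n-2}j\varphi(j+i)$. Convolution preserves log-concavity of nonnegative sequences without internal zeros (Hoggar, 1974). Hence $A_0A_2\le A_1^2$, which is the first claim.

Let $v\le q_V(1-q_V)$ be the common variance under $P$, and $\kappa\le0$ the common covariance. The covariance matrix has eigenvalues $v-\kappa$ and $v+(n-1)\kappa$. The latter is nonnegative, so both are at most $vn/(n-1)$.

By Lemma 3, passing from $P$ to $\bar P$ multiplies any variance by at most $e^{3\delta}=1+O(1/n)$. Finally, $\tilde a_u$ is an affine function of $\xi_u$ whose slope has absolute value at most $1/(1-2q_V)$. ∎

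### 5.4 Communication Cost

**Theorem 5.** *For every $a$, Algorithm 1 has $\mathrm{cost}(a)\le R(V)|a|+O(G+\ln n)$.*

*Proof.* Since $L<n$, we have $\ln B=O(\ln n+L_+)=O(\ln n+G)$. The standard entropy bounds for binomial coefficients and the concavity of $H$ give

$$\ln\binom nj\le nH(q_V)+\varepsilon_V(j-nq_V),\qquad \ln\Phi\ge\ln\binom nt\ge\frac{t}{q_V}H(q_V)-\ln(n+1).$$

Because $nq_V-t=O(G)$, Lemma 2 shows that the message has length at most

$$\varepsilon_V\,(|y|-nq_V)_++O(G+\ln n). \tag{3}$$

We may take the expectation under $P$ instead of $\bar P$, at an additive loss of $O(n\delta)=O(1)$. Write

$$|y|-nq_V=(W-nq_V)+Y,\qquad Y=|a|-2\sum_{u\in a}\xi_u .$$

Lemma 1 gives $\mathbb E|W-nq_V|=O(G)$. Put $\bar\tau=1-2\,\mathbb EW/n$, so that $1-2q_V\le\bar\tau\le1-2q_V+O(G/n)$. Then $\mathbb EY=\bar\tau|a|$, and $\operatorname{Var}Y\le|a|$ by the first part of Theorem 4. Therefore

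$$\mathbb EY_+\le\sqrt{\bar\tau^2|a|^2+|a|}\le\bar\tau|a|+\frac1{2\bar\tau}\le(1-2q_V)|a|+O(G).$$

Substituting into (3) finishes the proof. ∎

### 5.5 Further Optimization: Hashing Nodes into Groups

Two ingredients of GroupRR, degree sharing and hashing, remove the term $\ln n$. We use many more groups than edges, and take the OR of each group instead of a sample.

**Theorem 6.** *For $0<\beta\le\min\{\Delta/2,1\}$, there is an $\varepsilon$-edge locally private mechanism with variance $V$ and*

$$\mathrm{cost}(a)\le R(V-\beta)\,|a|+O\Big(\frac1\Delta+\ln\frac{|a|+2}{\beta}\Big).$$

*Proof.* Let $\varepsilon_0=c\Delta$ and $\alpha=c\beta$ for a small constant $c$. Let $J,J'$ be independent integers with $\Pr[J=j]=\Pr[J'=j]\propto e^{-\varepsilon_0|j|}$.

The user sends $D=(|a|+J)_+$ and $D'=|a|+J'$. Put $m=\lceil(D+1/\varepsilon_0)/\alpha\rceil$ and $\omega=m/(m-1)$. The seed supplies a uniformly random function $h:[n]\to[m]$. Let $b\in\{0,1\}^m$ be the indicator of $h(a)$. The user publishes $b$ by the mechanism of Section 4, with budget $\varepsilon-2\varepsilon_0$ and variance $V-\beta$. The receiver sets

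$$\tilde a_u=1-(1-\tilde b_{h(u)})\,\frac{\omega^{D'}}{\mathbb E[\omega^{J'}\mid m]} .$$

The denominator is finite because $\ln\omega\le2/m<\varepsilon_0$. It is at least one by Jensen's inequality.

*Privacy.* One bit of $a$ affects at most one bit of $b$. Composition gives a total budget of $\varepsilon$.

*Expected value.* Given $D$, the two factors in the product are independent. Their means are $(1-a_u)\omega^{-|a|}$ and $\omega^{|a|}$. So $\tilde a_u$ is unbiased.

*Variance.* Since $|a|\le D+|J|$,

$$\omega^{2D'}\le\exp\big(4\alpha(1+\varepsilon_0|J|+\varepsilon_0|J'|)\big).$$

The right side has mean $1+O(\alpha)$, because $\Pr[\varepsilon_0|J|\ge x]\le2e^{-x}$. Also, $\mathbb E[(1-\tilde b_{h(u)})^2\mid D]\le V-\beta+1-a_u$. Hence $\operatorname{Var}(\tilde a_u)\le V-\beta+O(\alpha)\le V$ for small $c$.

*Cost.* For small $c$, the target $V-\beta$ exceeds the least variance at budget $\varepsilon-2\varepsilon_0$ by at least $\Delta/4$. By Theorem 5, publishing $b$ costs at most $R(V-\beta)|a|+O(1/\Delta+\ln m)$. By Jensen's inequality, $\mathbb E\ln m$ and the expected lengths of prefix-free encodings of $D,D'$ are $O(\ln((|a|+2)/\beta))$. ∎

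A direct implementation of Algorithm 1 takes exponential time. For constant $\Delta$, working in blocks avoids this, as in Hillebrand et al. (2025).

**Corollary 1.** *Fix $V>V_*$ and $\eta>0$. There is an $\varepsilon$-edge locally private mechanism with variance $V$, cost at most $(R(V)+\eta)|a|+O_{V,\eta}(1)$, and expected encoding time $O_{V,\eta}(|a|+1)$. Here a hash evaluation or a draw from a fixed distribution takes unit time.*

*Proof.* In Theorem 6, choose a constant $\beta$ with $R(V-\beta)\le R(V)+\eta/2$. Pad $b$ with zeros, cut it into blocks of constant length $n_0$, and publish each block independently. A changed bit lies in one block, so privacy is unchanged. The variance analysis uses only individual estimates, so it is unchanged too.

The block overheads total $\lceil m/n_0\rceil\cdot O(1/\Delta+\ln n_0)$, and $\mathbb Em=O_{V,\eta}(|a|+1)$. For large $n_0$, these overheads and the encodings of $D,D'$ cost at most $\eta|a|/2+O_{V,\eta}(1)$. Each block is sampled from a fixed finite table. ∎

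## 6 Lower Bounds

We regard $Q_a$ as a density on pairs $(\sigma,z)$. The symbol $\int$ means summing over $z$ and averaging over $\sigma$. For a density $\nu$ and an event $S$, we write $\nu(S)=\int_S\nu$.

When the bits of $a$ are independent with mean $p$, let $\nu_p=\mathbb E[Q_a]$. Let $\nu_p^{u,i}$ be the same average with $a_u$ fixed to $i$.

### 6.1 Cost per Edge

**Theorem 7.** *Let $p=d/n\le1/2$. Every mechanism with variance $V$, private or not, satisfies*

$$\mathbb E\,\mathrm{cost}(a)\ge d\cdot\max\Big\{R(V)-\frac pV,\ \frac1{8V+2}\Big\}.$$

*Proof.* The expected length is at least the entropy of $z$ given $\sigma$, and hence at least $I(a;\sigma,z)$. The bits of $a$ are independent, so this is at least $\sum_uI(a_u;\sigma,z)$.

Fix $u$. Put $F_s=(1-s)\nu_p^{u,0}+s\nu_p^{u,1}$ and $\mathcal I(s)=\int(F_1-F_0)^2/F_s$. Under $F_s$, the estimate $\tilde a_u$ has mean $s$ and variance at most $V+s(1-s)$. Applying Cauchy–Schwarz to $1=\int(\tilde a_u-s)(F_1-F_0)$ gives $\mathcal I(s)\ge1/(V+s(1-s))$.

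Since $\frac{d}{ds}\mathrm{KL}(F_1\|F_s)=-(1-s)\mathcal I(s)$,

$$I(a_u;\sigma,z)\ge p\,\mathrm{KL}(F_1\|F_p)\ge p\int_p^1\frac{1-s}{V+s(1-s)}\,ds .$$

Over $[0,1]$, the integral equals $2(1-2q_V)\operatorname{artanh}(1-2q_V)=R(V)$. The part over $[0,p]$ is at most $p/V$, and the part over $[1/2,1]$ is at least $1/(8V+2)$. ∎

### 6.2 Cost per User

Fix an $\varepsilon$-edge locally private mechanism with variance $V_*+\Delta$. Define

$$y_u=\mathbf 1[\tilde a_u>1/2],\quad r_u=e^{\varepsilon(2y_u-1)},\quad b_+=e^\varepsilon-1,\quad b_-=1-e^{-\varepsilon},\quad \zeta=8b_+\Delta .$$

Both $y_u$ and $r_u$ are functions of $(\sigma,z)$ alone. We first show that adding edge $u$ must multiply the density by almost exactly $r_u$.

**Lemma 4.** *Necessarily $\Delta\ge0$. For $u\notin a$ and $a'=a\cup\{u\}$, we have $\int|Q_{a'}-r_uQ_a|\le\zeta$.*

*Proof.* By privacy,

$$\mu_0=\frac{(1-q)Q_a-qQ_{a'}}\tau,\qquad \mu_1=\frac{(1-q)Q_{a'}-qQ_a}\tau$$

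are probability densities. They satisfy $Q_a=(1-q)\mu_0+q\mu_1$ and $Q_{a'}=q\mu_0+(1-q)\mu_1$.

By unbiasedness, $\tilde a_u$ has mean $\frac12-\frac1{2\tau}$ under $\mu_0$ and mean $\frac12+\frac1{2\tau}$ under $\mu_1$. Let $v_0,v_1$ be the corresponding variances. The variances of $\tilde a_u$ under $Q_a$ and $Q_{a'}$ sum to $2V_*+v_0+v_1$. Hence $0\le v_0+v_1\le2\Delta$, and Chebyshev's inequality gives

$$\mu_0(y_u=1)+\mu_1(y_u=0)\le8\Delta .$$

Finally, $Q_{a'}-r_uQ_a$ equals $-b_+\mu_0$ where $y_u=1$, and equals $b_-\mu_1$ where $y_u=0$. ∎

Next we add many random edges. Define

$$\lambda_{p,u}=1+p(r_u-1),\qquad \Lambda_p=\prod_u\lambda_{p,u},\qquad f_{p,u}=\nu_p^{u,1}-r_u\nu_p^{u,0}.$$

Lemma 4 gives $\int|f_{p,u}|\le\zeta$. Expanding $\nu_p=(1-p)\nu_p^{u,0}+p\nu_p^{u,1}$ gives

$$\nu_p^{u,1}-\nu_p^{u,0}=\frac{(r_u-1)\nu_p+f_{p,u}}{\lambda_{p,u}} . \tag{4}$$

**Lemma 5.** *For each $\bar p\le1/2$ there is a function $F\ge0$ with $\int F\le2n\bar p\zeta$ and the following property. For $s,s'\in[0,\bar p]$, at every point where $\Lambda_s\le\Lambda_{s'}$,*

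$$\Big|\nu_s-\frac{\Lambda_s}{\Lambda_{s'}}\nu_{s'}\Big|\le F .$$

*Proof.* Differentiating the product measure gives $\partial_p\nu_p=\sum_u(\nu_p^{u,1}-\nu_p^{u,0})$. By (4),

$$\partial_p\frac{\nu_p}{\Lambda_p}=\frac1{\Lambda_p}\sum_u\frac{f_{p,u}}{\lambda_{p,u}} .$$

We have $\lambda_{p,u}\ge1/2$. Since $\ln\Lambda_p$ is concave in $p$, we also have $\Lambda_p\ge\Lambda_s$ between $s$ and $s'$. Integrate between these two values and multiply by $\Lambda_s$. The claim follows with $F=2\sum_u\int_0^{\bar p}|f_{p,u}|\,dp$. ∎

We can now bound the overhead. Short messages of an isolated user must still occur when the user has about $G$ edges. They must then carry more information than their length allows.

**Theorem 8.** *Every $\varepsilon$-edge locally private mechanism with variance $V_*+\Delta$ has $\mathrm{cost}(a)=\Omega(G)$ for every $a$.*

*Proof.* Complementing a fixed set of input bits, together with their estimates, preserves the hypotheses. So it suffices to bound $\mathrm{cost}(0)$.

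Put $g=\min\{1/\Delta,\sqrt n\}$ and $x=G/g$. The definition of $G$ gives

$$x\ge1,\qquad g\Delta\le e^{1-x^2},\qquad G^2/n\le x^2. \tag{5}$$

Let $c>0$ be a sufficiently small constant. Set $k=cG$, $p=k/n\le c$ and $p_0=p/x=cg/n$. For $|v|\le1/2$ we have $v-v^2\le\ln(1+v)\le v$. Since $|r_u-1|\le b_+$, it follows that

$$\ln\Lambda_s\ge\frac{s}{p_0}\ln\Lambda_{p_0}-ns^2b_+^2\qquad(0\le s\le2c). \tag{6}$$

*Step 1: the event $A=\{1/4\le\Lambda_{p_0}\le8\}$ has $\nu_0(A)\ge1/32$.*

Apply Lemma 5 with $\bar p=2p_0$. By (5), $\int F\le32cb_+\le1/32$. By (6), $\Lambda_{2p_0}\ge\Lambda_{p_0}^2/2$. Since $\Lambda_0=1$,

$$\nu_{p_0}\le\begin{cases}\nu_0/4+F&\text{where }\Lambda_{p_0}<1/4,\\ 8(\nu_0+F)&\text{on }A,\\ \nu_{2p_0}/4+F&\text{where }\Lambda_{p_0}>8.\end{cases}$$

Integration gives $1\le\frac12+8\nu_0(A)+\frac14$, as required.

*Step 2: short messages survive at edge density $p$.*

Let $\ell=64\,\mathrm{cost}(0)$, and let $S$ be the part of $A$ where the message has length at most $\ell$ nats. Markov's inequality gives $\nu_0(S)\ge1/64$. By (5) and (6), on $A$ we have $\Lambda_p\ge e^{-\psi}$, where

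$$\psi=2x+b_+^2k^2/n\le2x+x^2/2 .$$

Apply Lemma 5 with $\bar p=p$. Whether or not $\Lambda_p\le1$, it gives $\nu_p\ge e^{-\psi}\nu_0-F$ on $A$. Moreover,

$$\int F\le2k\zeta\le16cb_+\,x\,e^{1-x^2}\le e^{-\psi}/128 .$$

The last inequality holds for small $c$ because $xe^{1+2x-x^2/2}$ is bounded. Therefore

$$\nu_p(S)\ge e^{-\psi}/128\ge2k\zeta . \tag{7}$$

*Step 3: these messages cannot be very short.*

Draw $a$ with edge density $p$, run the mechanism, and let $T=\sum_u(a_u-p)(2y_u-1)$. We use three facts:

$$\mathbb E_a[(a_u-p)Q_a]=p(1-p)(\nu_p^{u,1}-\nu_p^{u,0}),\qquad \frac{(1-p)|r_u-1|}{\lambda_{p,u}}\ge\frac{b_-}2,\qquad \frac{1-p}{\lambda_{p,u}}\le1 .$$

The sign of $r_u-1$ is $2y_u-1$. So (4) gives $\mathbb E[T\mathbf 1_S]\ge kb_-\nu_p(S)/2-k\zeta$. By (7),

$$\mathbb E[T\mid S]\ge(kb_--1)/2 .$$

For a fixed pair $(\sigma,z)$, $T$ is a sum of independent centered variables bounded by one, with total variance at most $k$. Hence $\mathbb E_ae^{\theta T}\le e^{k\theta^2}$ for $\theta\in[0,1]$. By Kraft's inequality, each seed has at most $e^\ell$ messages in $S$. Using Jensen's inequality and then $Q_a\le1$, we obtain

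$$\nu_p(S)\,e^{\theta\,\mathbb E[T\mid S]}\le\mathbb E[\mathbf 1_Se^{\theta T}]\le e^{\ell+k\theta^2}.$$

With $\theta=b_-/4$ and (7), this yields

$$\ell\ge kb_-^2/16-\psi-5 .$$

Now $\psi=k\,(2/(cg)+b_+^2p)$. This is at most $kb_-^2/32$ when $c$ is small and $g$ exceeds a suitable constant. Since $G\le\max\{g,g^2\}$, the theorem follows whenever $G$ exceeds a suitable constant.

For bounded $G$, we need only $\mathrm{cost}(0)=\Omega(1)$. Let $\rho$ be the probability of a seed whose message set does not contain the empty string. Every other seed has just one message. Cauchy–Schwarz then gives

$$1=\int\tilde a_1(Q_{\{1\}}-Q_0)\le2\sqrt{(V+1)\rho},$$

and $\mathrm{cost}(0)\ge\rho\ln2=\Omega(1)$. ∎

*Proof of Theorem 1.* The lower bounds are Theorems 7 and 8. If $L>1$, then $\ln n=O(G)$, and the upper bound follows from Theorem 5, or from plain randomized response when $L\ge n$. If $L\le1$, use Theorem 6 with $\beta=\min\{\Delta/2,1/(d+1)\}$. Here $R(V-\beta)=R(V)+O(\beta)$ and $\mathbb E\ln(|a|+2)\le\ln(d+2)$. ∎

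### 6.3 Public Degree Bounds

Theorem 8 uses accuracy on vectors of all degrees. Even with a public degree bound, exactly optimal accuracy rules out a cost independent of $n$.

**Theorem 9.** *Let $2\le D\le n$ and $h=\lfloor D/2\rfloor$. Suppose that, on all vectors of weight at most $D$, an $\varepsilon$-edge locally private mechanism either has variance $V_*$ or decodes every bit with error probability at most $q$. Then $\mathrm{cost}(0)\ge h(\ln(n/h)-\varepsilon)$.*

*Proof.* In the second case, let $y_u$ be the decoded bit. In the notation of Lemma 4, its error probabilities on $a$ and $a'$ sum to $2q+\tau(\mu_0(y_u=1)+\mu_1(y_u=0))$. So in both cases, the proof of that lemma gives $Q_a=Q_0\prod_{u\in a}r_u$ almost everywhere for $|a|\le D$.

Sum this identity over the messages of one seed. For almost every seed, $\prod_{u\in a}r_u$ has mean one under $Q_0(\sigma,\cdot)$ whenever $|a|\le D$. Since $r_u-1$ is proportional to $y_u-q$, the $y_u$ are $D$-wise independent with mean $q$.

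The functions $\chi_S=\prod_{u\in S}(y_u-q)/\sqrt{q(1-q)}$ with $|S|=h$ are therefore orthonormal, and $\chi_S^2\ge e^{-\varepsilon h}$. Bessel's inequality, applied to the indicator of a message, shows that its probability is at most $e^{\varepsilon h}/\binom nh$. The claim follows because expected length is at least entropy. ∎

For large $n$, this conflicts with the pure-privacy statement of Patel et al. (2025, Theorem 1.2). Their Vandermonde construction appears to need a field with at least $n$ elements. Their approximate-privacy result is unaffected.

## 7 Use Case: Triangle Counting

Let $E$ be the edge set of the graph. Each user $j$ publishes the bits $a_{j,k}$ with $k<j$, padded with zeros, using the mechanism of Section 4 with an independent seed. The two-step mechanism then adds its second-round noise to

$$\tilde T=\sum_i\ \sum_{\substack{k<j<i\\ \{i,j\},\{i,k\}\in E}}\tilde a_{j,k}.$$

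Let $S_2$ and $C_4$ count the two-stars and four-cycles of the graph.

**Theorem 10.** *For fixed $V>V_*$, the expected download per user is at most $R(V)|E|+O_V(n\ln n)$. The estimate $\tilde T$ is unbiased, and its variance is at most $(1+O(1/n))V/V_*$ times its variance under uncompressed randomized response. In particular,*

$$\operatorname{Var}(\tilde T)\le(1+O(1/n))\,V\,(S_2+2C_4).$$

*Proof.* Summing Theorem 5 over the users gives the download bound. Write $\tilde T=\sum_{j>k}c_{jk}\tilde a_{j,k}$, where $c_{jk}$ counts the common neighbors of $j,k$ with index above $j$. Unbiasedness follows from Theorem 3.

Different users are independent, so Theorem 4 bounds the variance by $(1+O(1/n))V\sum c_{jk}^2$. Under randomized response, the variance equals $V_*\sum c_{jk}^2$. Finally, $\sum c_{jk}\le S_2$ and $\sum\binom{c_{jk}}2\le C_4$. ∎

For comparison, when $|E|=O(n)$, the bound for GroupRR in Section 3 reaches a download of $O(n\log n)$ at $s\approx\sqrt n$. Its variance bound then carries a factor $\sqrt n$. Both variance bounds exclude the second-round noise.

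## 8 Conclusion

We determined the communication cost of unbiased edge estimation under edge local differential privacy, up to constant factors throughout and with the exact leading constant per edge. Compression to $O(d+1)$ bits needs only an arbitrarily small constant increase in variance. Removing that last increase costs $\Theta(G)$ per user, and clipping randomized response attains this cost.

The results are theoretical. The tables in Corollary 1 are large, and our mechanisms use more public randomness than linear congruence hashing does. Two problems remain open: finding a set $\mathcal C$ with a fast encoder and a short seed, and determining the leading constant of the overhead.
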